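\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\const}{\operatorname{const}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{Deterministic computation in polynomial time of the joint
distribution of order statistics from arbitrary populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm that evaluates the joint cumulative
distribution function of all the order statistics of $m$ independent random
variables, to within $\varepsilon$, in time polynomial in $m$ and
$1/\varepsilon$. The $m$ distributions are arbitrary. The known exact methods
take exponential time unless there are few populations or few order
statistics. Boundary crossing probabilities, and the average power and false
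discovery rate of any step-up procedure, are obtained in polynomial time with
\emph{relative} error $\varepsilon$. Exact evaluation of the distribution
function is \#P-hard.
\end{abstract}

\section{INTRODUCTION}

The power of the procedure of Benjamini and Hochberg (1995) depends on the
joint distribution of all the ordered $p$-values. In most studies the
hypotheses differ in effect size, in sample size, or in the support of a
discrete test statistic. Each $p$-value then comes from a population of its
own. The same difficulty arises for the Kolmogorov--Smirnov, Berk--Jones and
higher criticism statistics of heterogeneous data.

For $m$ independent variables from one population, the joint distribution
function takes $O(m^{2}\log m)$ operations (Moscovich and Nadler, 2017). For
arbitrary populations, Bapat and Beg (1989) expressed it as a sum of
exponentially many permanents. Glueck et al.\ (2008) used the block structure
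of these permanents to reach polynomial cost for two populations and a fixed
number $k$ of order statistics.

Either of these two restrictions is enough by itself. Polynomial algorithms
are known for two populations (von Schroeder and Dickhaus, 2020), for any
fixed number of populations (Galgana et al., 2021a), and for fixed $k$
(Boncelet, 1987; Kiah et al., 2021; Galgana et al., 2021b). All of them take
exponential time when both restrictions are dropped.

Simulation gives an estimate in polynomial time, but it gives no error bound
that holds with certainty. The approximation schemes for the permanent
(Jerrum et al., 2004) and for common bases of matroids (Chen and Liu, 2026)
are also randomized. Deterministic methods for counting the solutions of $k$
linear inequalities do not close the gap. The cost of the method of Gopalan
et al.\ (2011) grows exponentially with $k$. The method of O'Donnell et al.\
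(2022), for fair binary variables, takes time
$m^{\operatorname{poly}(\log k,1/\varepsilon)}$. We know of no earlier
deterministic polynomial algorithm for the general problem, even for a fixed
error $\varepsilon$.

We show that both restrictions can be dropped. For arbitrary populations and
any $k$, the joint distribution function can be computed deterministically,
to within $\varepsilon$, in time polynomial in $m$ and $1/\varepsilon$
(Theorem~\ref{thm:main}). Crossing probabilities, power and false discovery
rate can be computed with relative error $\varepsilon$, however small they
are (Theorems~\ref{thm:relative} and~\ref{thm:stepup}).

The main step is a separation of variables (Theorem~\ref{thm:rank}). Sort the
populations by their medians and cut the list anywhere. The indicator of the
event of interest is then close to a sum of polynomially many products, each
with one factor for either side of the cut. To prove this we bisect the line
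adaptively, as in the search for the maximum of a Brownian path (Grill et
al., 2018). We control the bisection with the square root of a positive
harmonic function, a classical device for Hardy inequalities (see Devyver et
al., 2014). The algorithm then combines two known tools: tensor trains
(Vidal, 2003; Oseledets, 2011) and their compression by soft thresholding
(Bachmayr and Schneider, 2017).

\section{NOTATION AND PRELIMINARIES}

Let $X_{1},\ldots,X_{m}$, $m\geq2$, be independent, with distribution
functions $F_{i}$ and order statistics $Y_{1}\leq\cdots\leq Y_{m}$. Fix
$y_{1}\leq\cdots\leq y_{k}$, and put $y_{0}=-\infty$ and $y_{k+1}=\infty$.
Write $x_{i}=j$ when $X_{i}\in(y_{j-1},y_{j}]$, and let
\[
p_{ij}=\Pr(x_{i}=j)=F_{i}(y_{j})-F_{i}(y_{j-1}),\qquad
I_{j}=\#\{i:x_{i}\leq j\}.
\]
A \emph{band} is an event of the form
\begin{equation}
\mathcal{B}=\{l_{j}\leq I_{j}\leq u_{j}\text{ for }j=1,\ldots,k\},
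\label{eq:band}
\end{equation}
with integers $l_{j}$ and $u_{j}$. The choice $l_{j}=n_{j}$, $u_{j}=m$ gives
the joint cumulative distribution function,
\[
\Pr(\mathcal{B})=\Pr(Y_{n_{1}}\leq y_{1},\ldots,Y_{n_{k}}\leq y_{k}).
\]
Two-sided restrictions on the order statistics are bands as well.

The input of our algorithms consists of the bounds and the numbers $p_{ij}$,
which we take to be rational. For results with absolute error
$\varepsilon$, real $p_{ij}$ may first be rounded to
$O(\log(mk/\varepsilon))$ bits. \emph{Polynomial time} means a number of bit
operations polynomial in the length of the input and in $1/\varepsilon$. The
symbol $\const$ stands for an absolute positive constant, not always the same
one. We use four known facts.

\emph{Correlation.} Under the uniform distribution on a finite distributive
lattice, two increasing functions have nonnegative covariance (Fortuin et
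al., 1971).

\emph{Concentration.} Let $U_{1},\ldots,U_{n}$ be independent, and let
$\mathcal{F}$ be a countable class of functions with $|f|\leq B$ and
$\sum_{i}\operatorname{Var}f(U_{i})\leq\Lambda$. Put
$G=\sup_{f\in\mathcal{F}}|\sum_{i}(f(U_{i})-\E f(U_{i}))|$. Talagrand's
inequality, in the form given by Massart (2000) and Klein and Rio (2005),
states that for $x>0$,
\begin{equation}
\Pr\left(G>2\E G+\const(\sqrt{\Lambda x}+Bx)\right)\leq e^{-x}.
\label{eq:talagrand}
\end{equation}

\emph{Protocols.} In a protocol, two parties, Alice and Bob, each hold an
input and exchange bits. Each bit is determined by the input of its sender
and the earlier bits. The bits already sent determine who speaks next and, at
the end, whether the parties accept. The pairs of inputs that produce a given
string of bits form a product set (Kushilevitz and Nisan, 1997, Chapter~1).
So if at most $b$ bits are sent, the indicator of acceptance is a sum of at
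most $2^{b}$ products of a function of Alice's input and a function of Bob's
input. Protocols appear only in the analysis, and are never executed.

\emph{Soft thresholding.} Let $\|\cdot\|$ be the Euclidean norm of the
entries of an array. For $\tau>0$, obtain $\mathcal{S}A$ from a matrix $A$ by
replacing each singular value $s$ with $\max(s-\tau,0)$. The map
$\mathcal{S}$ is the proximal map of $\tau$ times the nuclear norm (Cai et
al., 2010, Theorem~2.1). Like every proximal map of a convex function, it
satisfies
\begin{equation}
\|\mathcal{S}A-\mathcal{S}A'\|\leq\|A-A'\|. \label{eq:nonexp}
\end{equation}

\section{SEPARATION OF VARIABLES FOR ORDER STATISTICS}

We begin with a simple random walk. The first theorem says that a walk which
stays above a boundary rarely comes close to it, even when close approaches
on all scales are counted together. The boundary is arbitrary.

\begin{theorem}
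\label{thm:hardy}For every $K\geq1$ there are $d_{\ast}\geq1$ and $\gamma>0$
with the following property. Let $Z_{0}=0,Z_{1},\ldots,Z_{n}$ be a simple
symmetric random walk, let $\alpha_{0},\ldots,\alpha_{n}\in[-\infty,\infty)$,
and let $\mathcal{E}$ be the event that $Z_{v}\geq\alpha_{v}$ for all $v$.
For $0\leq v<n$ put
\[
d_{v}=\min\left\{d:d_{\ast}\leq d\leq n-v,\
\alpha_{v+d}\geq Z_{v}-K\sqrt{d}\right\},
\]
where $\min\emptyset=\infty$. Then for all $x>0$,
\[
\Pr\Big(\mathcal{E}\text{ and }\sum_{v}1/d_{v}>x\Big)\leq e^{-\gamma x}.
\]
\end{theorem}

\begin{proof}
Let $\xi_{v}=Z_{v}-Z_{v-1}$ and
$H_{v}=\Pr(\mathcal{E}\mid\xi_{1},\ldots,\xi_{v})$. Put
$\beta_{v}=\E(\xi_{v+1}\mid\mathcal{E},\xi_{1},\ldots,\xi_{v})$ if $H_{v}>0$,
and $\beta_{v}=0$ otherwise. Bayes' rule gives
$H_{v+1}=H_{v}(1+\beta_{v}\xi_{v+1})$. Since
\[
\tfrac12\left(\sqrt{1+\beta}+\sqrt{1-\beta}\right)\leq1-\beta^{2}/8\leq
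e^{-\beta^{2}/8}\qquad(|\beta|\leq1),
\]
the sequence $\sqrt{H_{v}}\exp(\sum_{w<v}\beta_{w}^{2}/8)$ is a
supermartingale. As $H_{n}$ is the indicator of $\mathcal{E}$,
\begin{equation}
\E\Big[1_{\mathcal{E}}\exp\Big(\tfrac18\sum_{v}\beta_{v}^{2}\Big)\Big]\leq1.
\label{eq:super}
\end{equation}

Next we bound $\beta_{v}$ from below. Fix $\xi_{1},\ldots,\xi_{v}$ such that
$H_{v}>0$ and $d=d_{v}$ is finite. Consider the continuations of the path
that satisfy the single constraint $Z_{v+d}\geq\alpha_{v+d}$. They form a
distributive lattice under pointwise maximum and minimum. On this lattice
both $\xi_{v+1}$ and $1_{\mathcal{E}}$ are increasing. The correlation
inequality and the exchangeability of the steps give
\[
\beta_{v}\geq\E(\xi_{v+1}\mid Z_{v+d}\geq\alpha_{v+d})
=\frac1d\E(Z'\mid Z'\geq\alpha_{v+d}-Z_{v}),
\]
where $Z'$ is a sum of $d$ independent uniform signs. Lowering the threshold
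to $-K\sqrt{d}$ cannot increase the conditional mean. Since $\E Z'=0$,
\[
\beta_{v}\geq\frac1d\E\left(-Z'1_{\{Z'<-K\sqrt{d}\}}\right)
\geq\frac{K}{\sqrt{d}}\Pr(Z'<-K\sqrt{d}).
\]
By the central limit theorem, we can choose $d_{\ast}$ and $\gamma>0$,
depending only on $K$, so that the right side is at least
$\sqrt{8\gamma/d}$ for all $d\geq d_{\ast}$. On $\mathcal{E}$ every $H_{v}$
is positive, so $\beta_{v}^{2}/8\geq\gamma/d_{v}$ for every $v$. The result
follows from (\ref{eq:super}) and Markov's inequality.
\end{proof}

Now let the steps occur at random times. Let $n$ be a power of two. Let
$T_{1},\ldots,T_{n}$ be independent variables in $(0,n]$, not necessarily
identically distributed, such that
\begin{equation}
\sum_{i}\Pr(T_{i}\leq t)=t,\qquad0\leq t\leq n. \label{eq:clock}
\end{equation}
In particular, the $T_{i}$ have no atoms. Let $\xi_{1},\ldots,\xi_{n}$ be
independent uniform signs, independent of the $T_{i}$. Define
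\begin{align*}
M(t)&=\#\{i:T_{i}\leq t\}, & D(t)&=M(t)-t,\\
N(t)&=\#\{i:T_{i}\leq t,\ \xi_{i}=1\}, & S(t)&=\sum_{i:T_{i}\leq t}\xi_{i},
\end{align*}
and $W(t)=2N(t)-t=S(t)+D(t)$.

A \emph{dyadic interval} is $J=(s,s+h]\subset(0,n]$, where
$h\in\{1,2,4,\ldots,n\}$ and $h$ divides $s$. A \emph{tree} is a set of
dyadic intervals that contains every dyadic interval containing one of its
members. There are at most $4^{q}$ trees with $q$ members. Put
\[
J^{\ast}=[s-2h,s+h]\cap[0,n],\qquad
\omega_{J}=\frac{\osc_{J^{\ast}}S+\osc_{J^{\ast}}D}{\sqrt{h}},
\]
where $\osc$ is the supremum minus the infimum.

\begin{theorem}
\label{thm:osc}There is an absolute constant $C_{1}\geq1$ such that, for
$L\geq1$, with probability at least $1-e^{-L}$ every tree $\mathcal{T}$
satisfies
\begin{equation}
\sum_{J\in\mathcal{T}}\omega_{J}\leq C_{1}(|\mathcal{T}|+L). \label{eq:osc}
\end{equation}
\end{theorem}

\begin{proof}
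Fix a tree with $q\geq1$ members, and let $G$ be the sum in (\ref{eq:osc}).
Given the $T_{i}$, the process $S$ on $J^{\ast}$ is a simple random walk. Its
expected number of steps is at most $3h$. The inequalities of Doob and Jensen
give $\E\osc_{J^{\ast}}S\leq4\sqrt{3h}$, and symmetrization gives
$\E\osc_{J^{\ast}}D\leq2\E\osc_{J^{\ast}}S$. Hence $\E G\leq\const q$.

The variable $G$ has the form required in (\ref{eq:talagrand}), with
$U_{i}=(T_{i},\xi_{i})$ and $f(t,\xi)=\xi\phi(t)+\psi(t)$. Here $\phi$ and
$\psi$ range over the functions
\[
\sum_{J\in\mathcal{T}}\pm|J|^{-1/2}\,1_{(a_{J},b_{J}]},\qquad
a_{J},b_{J}\in J^{\ast}\text{ rational}.
\]
Their absolute values are bounded by
$\Phi=\sum_{J\in\mathcal{T}}h^{-1/2}1_{(s-2h,s+h]}$. At any point, at most
three terms of each length are nonzero. So the terms of length $h$ or more
add up to at most $11h^{-1/2}$. Therefore $\Phi\leq11$ and
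\[
\int\Phi^{2}\leq2\sum_{J\in\mathcal{T}}h^{-1/2}\cdot3h\cdot11h^{-1/2}=66q.
\]
By (\ref{eq:clock}) we may take $B=22$ and $\Lambda=132q$. With $x=L+3q$,
(\ref{eq:talagrand}) shows that (\ref{eq:osc}) fails for this tree with
probability at most $e^{-L-3q}$. It remains to sum over trees, using
$\sum_{q\geq1}4^{q}e^{-3q}<1$.
\end{proof}

These two theorems show that a logarithmic number of bits is enough to
compare the path $N$ with any boundary.

\begin{theorem}
\label{thm:protocol}There is an absolute constant $h_{0}$ with the following
property. Let $n\geq h_{0}$, $L\geq1+\log_{2}n$, and $\sigma\in\{-1,1\}$.
Suppose that Bob holds the $T_{i}$ and $\xi_{i}$, and Alice holds a finite
list of inequalities $\sigma N(t)\geq b$, with $t\in[0,n]$ and $b$ an
integer. There is a protocol of at most $\const L$ bits that accepts only if
all the inequalities hold. For each fixed list, the probability that they all
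hold and the protocol does not accept is at most $3e^{-L}$.
\end{theorem}

\begin{proof}
Put $C_{2}=4C_{1}$ and $K=3(C_{2}+1)$. Take $d_{\ast}$ and $\gamma$ from
Theorem~\ref{thm:hardy}, and let $h_{0}$ be a power of two with
$h_{0}\geq\max(4C_{2}^{2},2d_{\ast})$. Alice checks the inequalities at $t=0$
herself. She writes the others as $\sigma W(t)\geq a(t)$, where
$a(t)=-\infty$ if there is no inequality at $t$. The protocol has three
phases.

\emph{Phase 1.} The parties visit dyadic intervals, starting with $(0,n]$. At
$J=(s,s+h]$, Bob announces $w_{J}=\lfloor\sigma W(s)/\sqrt{h}\rfloor$ and
$\lceil\omega_{J}\rceil$. Alice says whether
\begin{equation}
\sup_{J}a\leq(w_{J}-\lceil\omega_{J}\rceil)\sqrt{h}. \label{eq:safe}
\end{equation}
If so, all inequalities in $J$ hold. If not, $J$ is called \emph{unresolved}.
Both halves of an unresolved interval are visited, provided that its length
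exceeds $h_{0}$.

Integers are sent in unary, with a sign. At the root $w_{J}=0$. If $J$ is a
half of $J'$, Bob sends $w_{J}-\lfloor\sqrt{2}w_{J'}\rfloor$, which is at
most $\sqrt{2}\omega_{J'}+3$ in absolute value.

\emph{Phase 2.} For each unresolved $J=(s,s+h_{0}]$, Bob announces $N(s)$.
Given $w_{J}$, this takes a bounded number of bits. He also sends, in unary,
the number of jumps of $N$ in $J$, which is at most
$(h_{0}+\omega_{J}\sqrt{h_{0}})/2$.

\emph{Phase 3.} Each inequality in such an interval $J$ is now either
decided, or is equivalent to a bound on the position $T_{i}$ of one specified
jump in $J$. These bounds all have the same direction. So for each jump at
most one threshold $y\in J$ matters, and Alice says whether there is one. If
there is, the parties bisect $J$ repeatedly. Bob says which half contains
$T_{i}$, and Alice says whether it contains $y$. The comparison is settled
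after at most $1+\log_{2}(h_{0}/|T_{i}-y|)$ rounds. At the end, Alice accepts
if all inequalities hold.

Whenever this procedure terminates, its answer is correct. We stop it and
reject when it exceeds a budget of $\const L$ bits. Fix Alice's list. It is
enough to show that, outside three events of probability at most $e^{-L}$
each, the budget is respected when all the inequalities hold.

The first excluded event is the failure of (\ref{eq:osc}). To define the
second, condition on the $T_{i}$. Taken in increasing order of $T_{i}$, the
signs $\sigma\xi_{i}$ are the steps of a simple random walk $Z$, and
$Z_{M(t)}=\sigma S(t)$. The inequalities with $t>0$ form the event
$\mathcal{E}$ of Theorem~\ref{thm:hardy}, with
\[
\alpha_{v}=\sup\{a(t)-\sigma D(t):t\in(0,n],\ M(t)=v\}.
\]
After excluding probability $e^{-L}$, we may therefore assume that
$\sum_{v}1/d_{v}\leq L/\gamma$.

The unresolved intervals form a tree $\mathcal{U}$. We claim that
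$|\mathcal{U}|\leq\const L$. Suppose that $|\mathcal{U}|\geq L$. By
(\ref{eq:osc}), at least half of the members have $\omega_{J}\leq C_{2}$.
Call such a member $J=(s,s+h]$ \emph{regular} if also $s\geq2h$. This excludes
at most two intervals of each length, so at least $|\mathcal{U}|/2-2L$
members are regular.

Let $J$ be regular. Since $\osc_{J^{\ast}}D\leq C_{2}\sqrt{h}\leq h/2$, each
of $(s-2h,s-h]$ and $(s-h,s]$ contains at least $h/2$ of the $T_{i}$, and
$(s-2h,s+h]$ contains at most $4h$. Since (\ref{eq:safe}) fails, some
$t\in J$ has $a(t)>\sigma W(s)-(C_{2}+2)\sqrt{h}$. Take any
$T_{i}\in(s-2h,s-h]$, and put $v=M(T_{i})$ and $d=M(t)-v$. Then
$d_{\ast}\leq h/2\leq d\leq4h$, and
\begin{align*}
\alpha_{v+d}-Z_{v}
&\geq\sigma\big(S(s)-S(T_{i})\big)+\sigma\big(D(s)-D(t)\big)
-(C_{2}+2)\sqrt{h}\\
&\geq-(2C_{2}+2)\sqrt{h}\geq-K\sqrt{d}.
\end{align*}
Hence $d_{v}\leq4h$.

Let $J$ give a charge of $2/h$ to each of these indices $v$. Every regular
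interval gives out a total of at least one. An index $v$ is charged by at
most one interval of each length $h$, and only if $h\geq d_{v}/4$. It
therefore receives at most $16/d_{v}$. It follows that
\[
|\mathcal{U}|/2-2L\leq16\sum_{v}1/d_{v}\leq16L/\gamma,
\]
which proves the claim.

The visited intervals form a tree with at most $2|\mathcal{U}|+1$ members.
Phases 1 and 2 use at most $\const\sum_{J}(1+\omega_{J})$ bits, summed over
this tree. By (\ref{eq:osc}), they use at most $C_{3}L$ bits, for an absolute
constant $C_{3}$.

For Phase 3, note that there are fewer than $2^{C_{3}L+1}$ possible records
of Phases 1 and 2 of this length. Together with Alice's list, each record
determines the set $\Gamma$ of thresholds to be compared. There are at most
$C_{3}L$ comparisons, because the numbers of jumps were sent in unary. For a
fixed nonempty $\Gamma$, let
$\lambda(t)=\max_{y\in\Gamma}\log^{+}(h_{0}/|t-y|)$. By independence and
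(\ref{eq:clock}),
\[
\E\exp\Big(\tfrac12\sum_{i}\lambda(T_{i})\Big)
\leq\exp\int_{0}^{n}\big(e^{\lambda(t)/2}-1\big)\,dt
\leq\exp(4h_{0}|\Gamma|).
\]
Markov's inequality and a union bound show that, outside a third event of
probability at most $e^{-L}$, we have $\sum_{i}\lambda(T_{i})\leq\const L$
for all these sets $\Gamma$. Different comparisons involve different $T_{i}$.
So Phase 3 also uses at most $\const L$ bits.
\end{proof}

We return to arbitrary populations. Let
$\mu_{i}=\min\{j:F_{i}(y_{j})>1/2\}$ be the median cell of $X_{i}$.
Renumbering the variables does not change a band, so from now on we assume
that
\begin{equation}
\mu_{1}\leq\mu_{2}\leq\cdots\leq\mu_{m}. \label{eq:order}
\end{equation}

\begin{theorem}
\label{thm:rank}There is an absolute constant $C$ with the following
property. Let $\mathcal{B}$ be a band, $1\leq c<m$, and $0<\delta\leq1/2$.
Then there are $r\leq(m/\delta)^{C}$ pairs of functions $f_{\nu},g_{\nu}$
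such that
\[
\E\Big(1_{\mathcal{B}}-\sum_{\nu=1}^{r}f_{\nu}(x_{1},\ldots,x_{c})\,
g_{\nu}(x_{c+1},\ldots,x_{m})\Big)^{2}\leq\delta^{2}.
\]
\end{theorem}

\begin{proof}
Divide the inequalities in (\ref{eq:band}) into four groups, according to
whether they are lower or upper bounds, and whether $j<\mu_{c}$ or
$j\geq\mu_{c}$.

Consider first $j<\mu_{c}$. For $i>c$, (\ref{eq:order}) gives
$q_{ij}:=F_{i}(y_{j})\leq1/2$. Add dummy indices $i$ with $q_{ij}=0$, until
the number $n$ of indices $i>c$ is the least power of two that is at least
$\max(m-c,h_{0})$. Complete each sequence by $q_{i0}=0$ and
$q_{i\mu_{c}}=1/2$, and put $t_{j}=2\sum_{i>c}q_{ij}$.

Let $T_{i}$ have the piecewise linear distribution function that equals
$2q_{ij}$ at $t_{j}$. This is well defined, because $t_{j}=t_{j+1}$ implies
$q_{ij}=q_{i,j+1}$ for all $i$. Condition (\ref{eq:clock}) holds. Let
$\xi_{i}$ be an independent uniform sign. For $j<\mu_{c}$, the nested events
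$\{T_{i}\leq t_{j},\ \xi_{i}=1\}$ have the same probabilities as the nested
events $\{x_{i}\leq j\}$. We can therefore couple $(T_{i},\xi_{i})$ with
$x_{i}$, independently for each $i$, so that these events coincide. Then
\[
I_{j}=\#\{i\leq c:x_{i}\leq j\}+N(t_{j}),\qquad j<\mu_{c}.
\]
Each of the two groups with $j<\mu_{c}$ is now a list of the kind in
Theorem~\ref{thm:protocol}. The list is determined by $x_{1},\ldots,x_{c}$,
so it is independent of the $T_{i}$ and $\xi_{i}$.

For $j\geq\mu_{c}$ and $i\leq c$, the events $\{x_{i}>j\}$ have probability
less than $1/2$, and they increase as $j$ decreases. The same construction
applies to the other two groups, with the line reversed and the two sides of
the cut exchanged.

Run the four protocols with $L=\const\log(m/\delta)$, large enough for
Theorem~\ref{thm:protocol} and for $12e^{-L}\leq\delta^{2}$. Accept if all
four accept. The indicator of acceptance differs from $1_{\mathcal{B}}$ with
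probability at most $\delta^{2}$. It is a sum of at most $2^{\const L}$
products, each with one factor for either side of the cut.

The factors still depend on the auxiliary variables $T_{i}$ and $\xi_{i}$.
Take the conditional expectation given $x_{1},\ldots,x_{m}$. The two sides
are independent, so products remain products. The mean square distance from
$1_{\mathcal{B}}$ does not increase.
\end{proof}

The bound in Theorem~\ref{thm:rank} depends neither on the distributions nor
on $k$. In the next section we show that the existence of these
approximations is enough for an algorithm. They need not be constructed.

\section{COMPLEXITY}

A \emph{train of width} $w$ is a representation of an array $\psi$ on
$\{1,\ldots,k+1\}^{m}$ as a matrix product,
\[
\psi(x_{1},\ldots,x_{m})=A_{1}(x_{1})A_{2}(x_{2})\cdots A_{m}(x_{m}),
\]
in which all dimensions are at most $w$, the first factor is a row, and the
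last is a column. The family $A_{i}(\cdot)$ is the $i$th \emph{core}. The
entrywise product of two trains is the train whose cores are the Kronecker
products. The sum of all entries of a train is $\prod_{i}\sum_{x}A_{i}(x)$.
So the inner product of two trains takes a number of operations polynomial in
$m$, $k$ and the widths.

Let $\chi_{j}$ be the indicator of $l_{j}\leq I_{j}\leq u_{j}$. It is a train
of width $m+1$, in which the matrix index records the running count. Define
\[
\varphi_{0}(x_{1},\ldots,x_{m})=\prod_{i}\sqrt{p_{ix_{i}}},\qquad
\varphi_{j}=\chi_{j}\varphi_{j-1}.
\]
Then $\varphi_{0}$ has width one and norm one, and
$\Pr(\mathcal{B})=\langle\varphi_{k},\varphi_{0}\rangle$.

The \emph{unfolding} of an array at $c$ is the matrix with rows
$(x_{1},\ldots,x_{c})$ and columns $(x_{c+1},\ldots,x_{m})$. Let
$\mathcal{S}_{c}$ apply soft thresholding to this unfolding. For a given
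threshold $\tau\in(0,1)$, the algorithm is as follows.

\begin{enumerate}
\item Order the variables as in (\ref{eq:order}). Set $\psi=\varphi_{0}$ and
$\Delta=0$.

\item For $j=1,\ldots,k$, replace $\psi$ by $\chi_{j}\psi$ and then compress
it. That is, for $c=1,\ldots,m-1$, add $\|\psi-\mathcal{S}_{c}\psi\|$ to
$\Delta$ and replace $\psi$ by $\mathcal{S}_{c}\psi$.

\item Return $\langle\psi,\varphi_{0}\rangle$ and $\Delta$.
\end{enumerate}

We run it with $\tau=1/2,1/4,\ldots$ until $\Delta\leq\varepsilon/2$.

\begin{theorem}
\label{thm:main}For arbitrary independent $X_{1},\ldots,X_{m}$, every band
$\mathcal{B}$, and $0<\varepsilon<1$, this deterministic algorithm computes
$\Pr(\mathcal{B})$ to within $\varepsilon$ in polynomial time. In particular,
it computes the joint cumulative distribution function of any set of order
statistics, including the set of all $m$. The final train satisfies
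$\|\psi-\varphi_{k}\|\leq\varepsilon$.
\end{theorem}

\begin{proof}
We first assume exact arithmetic.

\emph{Error.} Multiplication by $\chi_{j}$ does not increase distances, and
each thresholding moves $\psi$ by the amount added to $\Delta$. So at the end
$\|\psi-\varphi_{k}\|\leq\Delta$. Since $\|\varphi_{0}\|=1$, the returned
value is within $\Delta$ of $\Pr(\mathcal{B})$.

\emph{Termination.} Put $\delta=\varepsilon/(24k^{2}m^{2})$, and suppose that
$\tau\leq\delta(\delta/m)^{C/2}$. Each $\varphi_{j}$ is $\varphi_{0}$ times
the indicator of a band. By Theorem~\ref{thm:rank}, it lies within $\delta$
of an array $\varphi'$ whose unfolding at $c$ has rank $r\leq(m/\delta)^{C}$.
Thresholding moves $\varphi'$ by at most $\tau\sqrt{r}\leq\delta$. By
(\ref{eq:nonexp}), $\|\mathcal{S}_{c}\varphi_{j}-\varphi_{j}\|\leq3\delta$.
A second use of (\ref{eq:nonexp}) gives, for every $\psi$,
\[
\|\mathcal{S}_{c}\psi-\varphi_{j}\|\leq\|\psi-\varphi_{j}\|+3\delta.
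\]
There are fewer than $km$ thresholdings. So throughout the $j$th compression,
$\psi$ stays within $3km\delta$ of $\varphi_{j}$. Each thresholding then
moves $\psi$ by at most $6km\delta$, and
$\Delta\leq6k^{2}m^{2}\delta=\varepsilon/4$. Hence the algorithm stops with
$1/\tau$ polynomial in $m$, $k$ and $1/\varepsilon$.

\emph{Cost.} A compression is carried out in two sweeps over the cores. In
the first, for $i=m,\ldots,2$, place the matrices $A_{i}(x)$ side by side and
take a thin singular value decomposition. Keep the factor with orthonormal
rows as the new core, and multiply the other factors into $A_{i-1}$. This
does not change $\psi$.

In the second sweep, for $c=1,\ldots,m-1$, stack the matrices $A_{c}(x)$
vertically and take a thin singular value decomposition $U\Sigma V^{T}$. At
that moment the cores to the left have orthonormal columns, and those to the
right have orthonormal rows. So $\Sigma$ contains the nonzero singular values
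of the unfolding at $c$. Delete those that are at most $\tau$, together with
their singular vectors. Keep $U$ as the new core, and multiply
$(\Sigma-\tau I)V^{T}$ into $A_{c+1}$. This performs $\mathcal{S}_{c}$, and
the singular values also give the increment of $\Delta$. If none remains,
$\psi$ is zero from then on.

No step increases $\|\psi\|$, so at most $\tau^{-2}$ singular values exceed
$\tau$. The width is therefore at most $\tau^{-2}$ after a compression, and
at most $(m+1)\tau^{-2}$ after a multiplication. One run takes $O(km)$
decompositions and products of matrices of polynomial size.

\emph{Rounding.} A compression leaves cores whose norms are polynomial in
$1/\tau$. So every matrix that arises has norm at most
$2^{O(m\log(mk/\tau))}$, and an error in one core is amplified in the array
by at most a factor of the same form. Jacobi's method gives, in time
polynomial in the size of a matrix and in $P$, factors within $2^{-P}$ of an
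exact decomposition of a matrix within $2^{-P}$ of the given one.

Round to $P$ bits, where $P$ is a large enough polynomial in $m$ and
$\log(k/(\tau\varepsilon))$. Then each computed step is the exact step,
preceded and followed by perturbations of $\psi$ of total norm at most
$\delta/10$. Each increment of $\Delta$ is known to the same accuracy. The
termination argument now holds with $4\delta$ in place of $3\delta$, and
gives $\Delta\leq\varepsilon/2$. The final error is at most
$\Delta+km\delta<\varepsilon$.
\end{proof}

Significance levels are often very small, and for them an absolute error is
of little use. Exponential tilting preserves independence, so
Theorem~\ref{thm:main} also applies to tilted populations. Combined with the
decomposition of a union used by Karp and Luby (1983), this gives a relative
error.

\begin{theorem}
\label{thm:relative}For every band $\mathcal{B}$, the following can be
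computed deterministically in polynomial time:
\begin{enumerate}
\item[(a)] $\Pr(\mathcal{B},\ I_{j}=x)$, with error at most
$\varepsilon\Pr(I_{j}=x)$, for any $j$ and $x$;

\item[(b)] the crossing probability $1-\Pr(\mathcal{B})$, with relative error
at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The probabilities $\pi_{a}=\Pr(I_{j}=a)$ are the coefficients of a
product of linear polynomials with nonnegative coefficients. They can be
computed exactly, and they form a log-concave sequence without internal
zeros. We may assume that $\pi_{x}>0$.

For $z>0$, multiply $p_{i1},\ldots,p_{ij}$ by $z$ and renormalize, for each
$i$. Under the resulting law $\Pr_{z}$, the variables are independent and
$\Pr_{z}(I_{j}=a)$ is proportional to $\pi_{a}z^{a}$. The conditional law
given $I_{j}=x$ is unchanged.

Take $z=\pi_{x}/\pi_{x+1}$ if $\pi_{x+1}>0$. Otherwise take
$z=\pi_{x-1}/\pi_{x}$ if $\pi_{x-1}>0$, and $z=1$ if both vanish. By
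log-concavity, $x$ is a mode under $\Pr_{z}$, so
$\Pr_{z}(I_{j}=x)\geq1/(m+1)$. We have
\[
\Pr(\mathcal{B},\ I_{j}=x)=\pi_{x}\,
\frac{\Pr_{z}(\mathcal{B},\ I_{j}=x)}{\Pr_{z}(I_{j}=x)}.
\]
The event in the numerator is a band. Apply Theorem~\ref{thm:main} to it,
with error $\varepsilon/(m+1)$.

(b) Let $\mathcal{B}_{j}$ be the band given by the constraints with index
less than $j$. Splitting according to the first violated constraint,
\[
1-\Pr(\mathcal{B})=\sum_{j=1}^{k}\ \sum_{x\notin[l_{j},u_{j}]}
\Pr(\mathcal{B}_{j},\ I_{j}=x).
\]
Apply (a) to each term, with $\varepsilon/k$ in place of $\varepsilon$. The
total error is at most
$(\varepsilon/k)\sum_{j}\Pr(I_{j}\notin[l_{j},u_{j}])
\leq\varepsilon(1-\Pr(\mathcal{B}))$.
\end{proof}

We can now treat the problem with which we began. Let the $X_{i}$ be
$p$-values, let $k=m$, and let $y_{1}\leq\cdots\leq y_{m}$ be critical
values. The step-up procedure sets $R=\max\{j:Y_{j}\leq y_{j}\}$, with $R=0$
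if there is no such $j$, and rejects hypothesis $i$ when $X_{i}\leq y_{R}$.
The Benjamini--Hochberg procedure at level $\alpha$ has $y_{j}=\alpha j/m$.
Given the set of true hypotheses, let $V$ be the number of them that are
rejected. The false discovery rate is $\E[V/\max(R,1)]$. The average power is
the mean probability of rejection over the false hypotheses.

\begin{theorem}
\label{thm:stepup}For every step-up procedure and arbitrary independent
$p$-values, the following can be computed deterministically in polynomial
time:
\begin{enumerate}
\item[(a)] all the probabilities $\Pr(R=r,\ V=v)$, with total absolute error
at most $\varepsilon$;

\item[(b)] the probability of rejecting each hypothesis, the average power,
and the false discovery rate, with relative error at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $I_{0}=0$, the event $R=r$ is the band on which $I_{r}=r$ and
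$I_{j}\leq j-1$ for all $j>r$.

(a) Let $\psi$ be the train from Theorem~\ref{thm:main} for this band, with
error $\varepsilon/(m+1)^{2}$. Let $\chi$ indicate that exactly $v$ true
hypotheses have $x_{i}\leq r$. This is a train of width $m+1$, and
$\langle\chi\psi,\varphi_{0}\rangle$ is within $\varepsilon/(m+1)^{2}$ of
$\Pr(R=r,\ V=v)$.

(b) For $1\leq r\leq m$, put $\rho_{ir}=\Pr(x_{i}\leq r,\ R=r)$. Hypothesis
$i$ is rejected with probability $\rho_{i}=\sum_{r}\rho_{ir}$. The false
discovery rate is the sum of $\sum_{r}\rho_{ir}/r$ over the true hypotheses.

If $\Pr(x_{i}\leq r)=0$, then $\rho_{ir}=0$. Otherwise condition on
$x_{i}\leq r$, which preserves independence. By
Theorem~\ref{thm:relative}(a), we obtain $\rho_{ir}$ with error at most
\[
\frac{\varepsilon}{m^{2}}\Pr(x_{i}\leq r,\ I_{r}=r)\leq
\frac{\varepsilon\rho_{i}}{m^{2}}.
\]
The inequality holds because $I_{r}=r$ implies $R\geq r$. Each of the two
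sums over $r$ then has error at most $\varepsilon\rho_{i}/m$, and each is at
least $\rho_{i}/m$.
\end{proof}

The last theorem shows why the error bounds take the forms above.

\begin{theorem}
\label{thm:hard}Computing the joint cumulative distribution function to
within $2^{-b}$, with $b$ given in unary, is \#P-hard. A deterministic
polynomial algorithm for that function with relative error $\varepsilon$
would give such an algorithm for the permanent of a matrix of zeros and ones.
\end{theorem}

\begin{proof}
Let $(a_{ij})$ be an $m\times m$ matrix of zeros and ones with no zero row,
and let $z$ be a positive integer. Put $s_{i}=\sum_{j}a_{ij}z^{j}$ and
$\Pr(X_{i}=j)=a_{ij}z^{j}/s_{i}$. If $Y_{j}\leq j$ for all $j$, then
$\sum_{i}X_{i}\leq m(m+1)/2$. Equality holds exactly when the $X_{i}$ form a
permutation of $1,\ldots,m$. Hence
\[
0\leq\frac{s_{1}\cdots s_{m}}{z^{m(m+1)/2}}\Pr(Y_{1}\leq1,\ldots,Y_{m}\leq m)
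-\operatorname{per}(a_{ij})\leq\frac{m^{m}}{z}.
\]
With $z=4m^{m}$, polynomially many bits of the probability determine the
permanent, which is \#P-hard to compute (Valiant, 1979). For the second
statement, take $z=\lceil4m^{m}/\varepsilon\rceil$, evaluate the probability
with relative error $\varepsilon/4$, and return zero if the resulting
estimate is below $1/2$.
\end{proof}

So the polynomial dependence on $1/\varepsilon$ cannot be replaced by a
polynomial dependence on $\log(1/\varepsilon)$, unless every problem in \#P
can be solved in polynomial time.

Our proof gives a large value of the constant $C$ in Theorem~\ref{thm:rank},
and hence a running time of high degree. We have not implemented the method,
and we do not claim that it is faster than simulation. The algorithm does not
use the value of $C$. It stops as soon as the error bound $\Delta$ for the
given populations is small enough.

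\end{document}
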